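# A short proof of uniform consistency in the lag functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Aivaliotis and Houwing-Duistermaat (2019) state that their coefficient estimators are uniformly consistent in a lag functional linear model with one dense and one sparse predictor. Their proof quotes three limit theorems for covariance smoothers. We give a self-contained proof for the same estimators, in the same norm and on the same domain. All local linear smoothers are handled by one variance bound over a partition of the design region. The dense smoother is needed only in $L^1$. The original argument tacitly requires the covariance matrix of the induced predictors to be nonsingular. We make this condition explicit and show that the statement is false without it.

## 1 Introduction

A study that follows subjects over time often records some variables on a fine regular grid and others at a few irregular visits. The effect of such a variable on a response may begin after a delay and later die out. A regression model for these data must therefore accommodate both sampling schemes and a window of influence.

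In the function-on-function model of Ramsay and Dalzell (1991), the response depends on the whole predictor curve. Malfait and Ramsay (2003) restricted the dependence to the past. With a sliding window this leads to
$$Y(t)=\beta_0(t)+\int_{\delta_1}^{\delta_2}\beta(s,t)X(t-s)\,ds+\epsilon(t).$$
Kim et al. (2011) studied a model of this kind for one sparse predictor. They expanded $\beta$ in a finite basis and plugged smoothed covariances into the normal equations. Liu et al. (2019) extended the method to a dense and a sparse predictor together. Their main result, Theorem 1, is uniform consistency of the two estimated coefficient functions. A journal version is Liu et al. (2023); our references are to the 2019 text.

The proof in Liu et al. (2019) is a reduction to three earlier results. For the dense covariance it quotes Beran and Liu (2014), who establish a functional central limit theorem. For the sparse covariance and the cross-covariances it quotes Yao et al. (2005a, 2005b), who use Fourier inversion of the kernel, Taylor expansions of the bias and explicit formulae for the local fit. Another route to uniform convergence is that of Li and Hsing (2010), through truncation and exponential inequalities. These methods give rates or limit laws, neither of which the theorem asserts.

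Our proof replaces all three results by two observations.

- The variances of an empirical sum over disjoint cells add up to $O(1/n)$, however many cells there are. Chebyshev's inequality therefore controls all cells at once, and the rest of the analysis of a local linear fit is deterministic. The same argument covers boundary points, the estimated intercept, and a fixed grid crossed with random times.
- The dense covariance estimator enters only through double integrals against bounded functions. Convergence in $L^1$ is enough for it, so no tightness argument is needed.

The final plug-in step is that of Kim et al. (2011) and Liu et al. (2019). Controlling a kernel sum by sums over small intervals is a familiar device; see Härdle et al. (1988) and Li and Hsing (2010). Our lower bound for the local design matrix adapts a standard argument (Tsybakov 2009, Section 1.6). That integration improves a covariance estimate is exploited, for another purpose, by Hall et al. (2006).

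Section 2 sets out the model, and Section 3 the estimators and assumptions. Section 4 contains the whole proof. Section 5 shows why nonsingularity has to be assumed.

## 2 Model

Subjects $i=1,\dots,n$ are independent and identically distributed. Subject $i$ carries a copy $(X_{1i},X_{2i},Y_i)$ of a triple of measurable second-order processes. The predictors $X_1,X_2$ are defined on $[0,1]$ and have mean zero.

Fix lag intervals $\Delta_r=[\delta_{r1},\delta_{r2}]\subset[0,1]$ for $r=1,2$, and put
$$I=[\max\{\delta_{12},\delta_{22}\},1].$$
The response $Y$ has mean $\beta_0$ and is defined on a nondegenerate closed interval $J$ with $I\subset J\subset[0,1]$. For $t\in I$,
$$Y(t)=\beta_0(t)+\sum_{r=1}^2\int_{\Delta_r}\beta_r(s,t)X_r(t-s)\,ds,\qquad \beta_r(s,t)=\sum_{k=1}^{K_r}B_{rk}(s)b_{rk}(t).\tag{1}$$
Here $\beta_r$ is continuous, and $B_{r1},\dots,B_{rK_r}$ are fixed bounded functions that are linearly independent in $L^2(\Delta_r)$. Inverting their Gram matrix shows that each $b_{rk}$ is continuous, hence bounded.

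The data are
$$
\begin{aligned}
W_{1ij}&=X_{1i}(s_{1ij})+\epsilon_{1ij}, && j\le m,\quad s_{1ij}=j/m,\\
W_{2ij}&=X_{2i}(s_{2ij})+\epsilon_{2ij}, && j\le m_{X2i},\\
Y_{ij}&=Y_i(t_{ij})+e_{ij}, && j\le m_{Yi},
\end{aligned}
$$
where the grid size $m$ depends on $n$. The three error sequences have mean zero and are independent of each other and of the curves. Each of $(\epsilon_{2ij})_j$ and $(e_{ij})_j$ has independent terms with a common finite variance.

For the dense errors we only require $\operatorname{cov}(\epsilon_{1ij},\epsilon_{1ik})=\gamma(|j-k|)$ for a fixed sequence $\gamma$ tending to zero. This includes the independent errors of Liu et al. (2019) and the long-memory errors of Beran and Liu (2014).

We write $C_{X_r,X_{r'}}(s,s')=\operatorname{cov}(X_r(s),X_{r'}(s'))$, $C_{X_r}=C_{X_r,X_r}$ and $C_{X_r,Y}(s,t)=\operatorname{cov}(X_r(s),Y(t))$.

## 3 Estimation

Stack the induced predictors $\int_{\Delta_r}B_{rk}(s)X_r(t-s)\,ds$ into a vector $\tilde{\mathbf X}(t)$, and the $b_{rk}(t)$ into $\mathbf b(t)$. Then (1) reads $Y(t)=\beta_0(t)+\mathbf b(t)^T\tilde{\mathbf X}(t)$. With $\mathbf C(t)=\operatorname{var}\tilde{\mathbf X}(t)$ and $\mathbf c(t)=\operatorname{cov}(\tilde{\mathbf X}(t),Y(t))$, we obtain
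$$\mathbf c(t)=\mathbf C(t)\mathbf b(t),\qquad t\in I.\tag{2}$$
The entries of $\mathbf C(t)$ and $\mathbf c(t)$ are, respectively,
$$\int_{\Delta_r}\!\int_{\Delta_{r'}}B_{rk}(s)B_{r'k'}(s')\,C_{X_r,X_{r'}}(t-s,t-s')\,ds'\,ds,\qquad \int_{\Delta_r}B_{rk}(s)\,C_{X_r,Y}(t-s,t)\,ds.\tag{3}$$

Substituting estimated surfaces in (3) gives $\hat{\mathbf C}(t)$ and $\hat{\mathbf c}(t)$. For constants $\rho_1,\rho_2>0$, the estimator of Liu et al. (2019) is
$$\hat{\mathbf b}(t)=\hat{\mathbf A}(t)^{-1}\hat{\mathbf c}(t),\qquad \hat{\mathbf A}(t)=\hat{\mathbf C}(t)+\frac1n\operatorname{diag}(\rho_1I_{K_1},\rho_2I_{K_2}),$$
with $\hat\beta_r(s,t)=\sum_kB_{rk}(s)\hat b_{rk}(t)$. We set any estimate to zero where its formula is undefined.

The dense covariance is estimated, with a kernel $G$ and a bandwidth $h_0$, by
$$\hat C_{X_1}(s,s')=\sum_{j,k=1}^m a_{jk}(s,s')\,\frac1n\sum_{i=1}^nW_{1ij}W_{1ik},\qquad a_{jk}(s,s')=\frac1{(mh_0)^2}\,G\Big(\frac{s-j/m}{h_0},\frac{s'-k/m}{h_0}\Big).$$

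Each remaining function $g$ is estimated by a local linear fit on a domain $D$ of dimension $d\in\{1,2\}$. Subject $i$ supplies locations $T_{il}$ and raw values $\hat Z_{il}$, $l=1,\dots,N_i$, where $l$ runs over the indices or index pairs in the following table.

| $g$ | $D$ | $T_{il}$ | $\hat Z_{il}$ |
|---|---|---|---|
| $\beta_0$ | $J$ | $t_{ik}$ | $Y_{ik}$ |
| $C_{X_2}$ | $[0,1]^2$ | $(s_{2ij},s_{2ik})$, $j\ne k$ | $W_{2ij}W_{2ik}$ |
| $C_{X_1,X_2}$ | $[0,1]^2$ | $(s_{1ij},s_{2ik})$ | $W_{1ij}W_{2ik}$ |
| $C_{X_r,Y}$, $r=1,2$ | $[0,1]\times J$ | $(s_{rij},t_{ik})$ | $W_{rij}\{Y_{ik}-\hat\beta_0(t_{ik})\}$ |

The surface $\hat C_{X_2,X_1}$ is obtained by transposition. Each fit has its own kernel $K$, bandwidths $h=(h_1,\dots,h_d)$ and subject weights $w_i>0$, which are functions of the numbers of observations. Put
$$p(u)=(1,u^T)^T,\qquad u_{il}=(x-T_{il})/h,\qquad v=h_1\cdots h_d,$$
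where multiplication and division by $h$ are coordinatewise. Then $\hat g(x)$ is the first coordinate of the vector $\alpha$ minimizing
$$\sum_{i=1}^nw_i\sum_{l=1}^{N_i}K(u_{il})\{\hat Z_{il}-\alpha^Tp(u_{il})\}^2.\tag{4}$$

Liu et al. (2019) do not list their hypotheses, but refer to Beran and Liu (2014) and Yao et al. (2005a, 2005b). We use the following transcription to the present design, keeping only what the proof needs. Throughout, $L$ is a positive constant that may change from line to line.

- **(A1) Design.** The pair of counts $(m_{X2i},m_{Yi})$ has a fixed law on pairs of positive integers, with $P(m_{X2i}\ge2)>0$. The counts, the times, and the curves with their errors form three independent collections. The pairs $(s_{2ij},s_{2ik})$, $j\ne k$, and $(s_{2ij},t_{ik})$ have densities between $1/L$ and $L$ on $[0,1]^2$ and $[0,1]\times J$, respectively.
- **(A2) Moments.** The functions $\beta_0$, $\operatorname{var}Y(\cdot)$, $C_{X_r,X_{r'}}$ and $C_{X_r,Y}$ are continuous. Each of $m^{-1}\sum_jEW_{1ij}^4$, $EW_{2ij}^4$ and $EY_{ij}^4$ is at most $L$.
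- **(A3) Local linear fits.** The kernel $K$ is continuous, nonnegative and zero outside $[-1,1]^d$, and it does not vanish identically on any orthant. The bandwidths satisfy $h\to0$ and $nv^2\to\infty$, and also $mh_1\to\infty$ if the first coordinate lies on the grid. The weights satisfy $E(w_iN_i)\ge1/L$ and $E\{(w_iN_i)^2\}\le L$.
- **(A4) Dense fit.** The kernel $G$ is Riemann integrable, is zero outside $[-1,1]^2$ and has integral one. Moreover $h_0\to0$ and $mh_0\to\infty$.

No differentiability or normality is assumed. Yao et al. require kernels with integrable Fourier transform, which are continuous. They also require $nh^4\to\infty$ for means and $nh^6\to\infty$ for surfaces, whereas (A3) asks only for $nh^2\to\infty$ and $nh^4\to\infty$. The orthant condition holds if $K(0)>0$, and without it the fit is undefined at a corner of $D$. The condition $mh_1\to\infty$ follows from (A4) when $h_1\ge h_0$.

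The weight $w_i=m_{X2i}^{-2}$ that Liu et al. (2019) prescribe for $\hat C_{X_2}$ satisfies (A3), since then $w_iN_i=1-1/m_{X2i}$. They leave the other weights unspecified. For those fits, $w_i=1/N_i$ is always allowed. Equal weights, written as $w_i=1$ or as $w_i=1/m$ when the grid is involved, are allowed if the counts have finite fourth moments.

## 4 Consistency

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The modulus of continuity of a function $f$, with distances measured in the maximum norm, is denoted by $\omega_f$.

**Lemma 1.** *Under (A1)–(A3), each local linear fit satisfies $\sup_{x\in D}|\hat g(x)-g(x)|\to0$ in probability.*

**Proof.** Let $Z_{il}$ be the raw value computed with $\beta_0$ in place of $\hat\beta_0$, and let $R_{il}=Z_{il}-g(T_{il})$. In the last row of the table put $U_{il}=W_{rij}$ and $\eta_n=\sup_J|\hat\beta_0-\beta_0|$. In the other rows put $U_{il}=\eta_n=0$. Then $|\hat Z_{il}-Z_{il}|\le\eta_n|U_{il}|$. By treating the first row first, we may assume that $\eta_n\to0$ in probability.

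Set $V_{il}=1+|R_{il}|+|U_{il}|$. Given the counts and times, $R_{il}$ has mean zero. The conditional mean of $V_{il}$ is at most $L$, by the Cauchy–Schwarz inequality and the boundedness of the variance functions. The fourth moments in (A2) and the independence of the counts give
$$E\Big(w_i\sum_lV_{il}\Big)^2\le E\Big(w_i^2N_i\sum_lV_{il}^2\Big)\le L\,E\{(w_iN_i)^2\}\le L.\tag{5}$$

For an array $F=(F_{il})$ and a set $Q\subset D$, define
$$S_Q(F)=\frac1{nv}\sum_{i=1}^nw_i\sum_{l:\,T_{il}\in Q}F_{il}.$$
Let $\psi(u)=K(u)p(u)$, a bounded and uniformly continuous function. Put
$$M_x=S_D\big(K(u)p(u)p(u)^T\big),\qquad q_x=S_D\big(\psi(u)\{\hat Z-g(x)\}\big).$$
By the normal equations of (4), $\hat g(x)-g(x)$ is the first coordinate of $M_x^{-1}q_x$ whenever $M_x$ is invertible.

*Step 1: all cells at once.* Fix $\varepsilon\in(0,1)$; the constants $L$ will not depend on it. For large $n$, partition $D$ by a rectangular grid into cells $Q$ whose $k$th side has length between $\varepsilon h_k/2$ and $\varepsilon h_k$.

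Let $F$ be any of $1$, $R$, $V$, so that $|F|\le V$. The subjects are independent, and a sum of squares of nonnegative numbers is at most the square of their sum. Hence (5) gives
$$E\max_Q|S_Q(F)-ES_Q(F)|^2\le\sum_Q\operatorname{var}S_Q(F)\le\frac1{nv^2}\,E\sum_Q\Big(w_1\sum_{l:\,T_{1l}\in Q}V_{1l}\Big)^2\le\frac L{nv^2}\to0.\tag{6}$$

For large $n$, the expected proportion of a subject's locations that fall in $Q$, given the counts, lies between $\varepsilon^dv/L$ and $L\varepsilon^dv$. For random times this follows from (A1). For a grid coordinate, use that an interval of length $\ell$ contains $m\ell+O(1)$ grid points and that $m\varepsilon h_1\to\infty$.

It follows that $ES_Q(1)\ge\varepsilon^d/L$ and $ES_Q(V)\le L\varepsilon^d$. Also $ES_Q(R)=0$. By (6) and Chebyshev's inequality, with probability tending to one every cell satisfies
$$S_Q(1)\ge\varepsilon^d/L,\qquad S_Q(V)\le L\varepsilon^d,\qquad |S_Q(R)|\le\varepsilon^{d+1}.\tag{7}$$
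The next two steps are deterministic consequences of (7).

*Step 2: $q_x$ is uniformly small.* Put $\theta_n=\eta_n+\omega_g(\max_kh_k)$, which tends to zero in probability. Whenever $\psi(u_{il})\ne0$,
$$|\hat Z_{il}-g(x)-R_{il}|\le\theta_nV_{il}.$$
Within a cell, $\psi(u_{il})$ differs by at most $\omega_\psi(\varepsilon)$ from the value corresponding to the centre of the cell. The contribution of $Q$ to $q_x$ therefore has norm at most
$$L\,|S_Q(R)|+\{\omega_\psi(\varepsilon)+L\theta_n\}\,S_Q(V).$$
At most $(6/\varepsilon)^d$ cells meet the window $x+h[-1,1]^d$, and the other cells contribute nothing. So (7) implies
$$\sup_{x\in D}\|q_x\|\le L\{\varepsilon+\omega_\psi(\varepsilon)+\theta_n\}.$$
Since $\varepsilon$ is arbitrary, $\sup_x\|q_x\|\to0$ in probability.

*Step 3: $M_x$ is uniformly positive definite.* In each of the $2^d$ orthants choose a closed ball $O$ of positive radius on which $K>0$. For large $n$ and every $x\in D$, one of these balls satisfies $x-hO\subset D$: in each coordinate, move away from the nearer end of $D$.

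For a unit vector $a$, let $f_a(u)=K(u)\{a^Tp(u)\}^2\ge0$. A nonzero affine function cannot vanish on a ball. By compactness of the unit sphere, there is thus $\kappa>0$ with $\max_Of_a\ge2\kappa$ for all $a$ and all the chosen balls. The functions $f_a$ are uniformly equicontinuous, so we can now fix $\varepsilon$ such that $\omega_{f_a}(\varepsilon)\le\kappa$ for all $a$.

Given $x$ and $a$, let $u^*$ maximize $f_a$ on a ball with $x-hO\subset D$, and let $Q$ be the cell containing $x-hu^*$. Then $f_a(u_{il})\ge\kappa$ whenever $T_{il}\in Q$. By (7),
$$a^TM_xa=S_D\big(f_a(u)\big)\ge\kappa S_Q(1)\ge\kappa\varepsilon^d/L.$$
Hence, with probability tending to one, all $M_x$ are invertible and $\sup_x\|M_x^{-1}\|$ is at most a fixed constant. Together with Step 2, this proves the lemma. ∎

**Lemma 2.** *Under (A2) and (A4), $E\int_{[0,1]^2}|\hat C_{X_1}-C_{X_1}|\to0$.*

**Proof.** Since $\int|a_{jk}|\le L/m^2$ and the subjects are independent,
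$$E\int|\hat C_{X_1}-E\hat C_{X_1}|\le\frac L{m^2\sqrt n}\sum_{j,k}\{E(W_{1ij}^2W_{1ik}^2)\}^{1/2}\le\frac L{\sqrt n}\Big(\frac1m\sum_jEW_{1ij}^4\Big)^{1/2}\to0.$$
The mean is
$$E\hat C_{X_1}(s,s')=\sum_{j,k}a_{jk}(s,s')\,\{C_{X_1}(j/m,k/m)+\gamma(|j-k|)\}.$$
At most $(2mh_0+1)^2$ weights are nonzero. Hence $\sum_{j,k}|a_{jk}|\le L$ for large $n$, and the mean is uniformly bounded.

Fix $s\ne s'$ in $(0,1)$. A nonzero weight has $|j/m-s|\le h_0$ and $|k/m-s'|\le h_0$, so $|j-k|\ge m(|s-s'|-2h_0)\to\infty$. The term in braces therefore tends to $C_{X_1}(s,s')$, uniformly over such $j,k$. Moreover $\sum_{j,k}a_{jk}(s,s')\to1$, because for large $n$ it is a Riemann sum for $\int G$ with mesh $1/(mh_0)$. Thus $E\hat C_{X_1}\to C_{X_1}$ almost everywhere, and dominated convergence completes the proof. ∎

Working in $L^1$ also avoids a boundary problem. If $G$ is even in each argument, then $E\hat C_{X_1}(0,0)\to C_{X_1}(0,0)/4$. So this estimator is not in general uniformly consistent on the closed square, whose boundary the lag windows can reach.

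**Theorem 1.** *Assume (A1)–(A4), and let $\mathbf C(t)$ be nonsingular for every $t\in I$. Then, for $r=1,2$,*
$$\sup_{(s,t)\in\Delta_r\times I}|\hat\beta_r(s,t)-\beta_r(s,t)|\to0\quad\text{in probability}.$$
*More generally, under (A1)–(A4) alone, this holds with $I$ replaced by any nonempty closed subset $I_0\subset I$ on which $\mathbf C(t)$ is nonsingular.*

**Proof.** By (3), each entry of $\hat{\mathbf C}(t)-\mathbf C(t)$ is bounded in absolute value by $L\int_{[0,1]^2}|\hat C_{X_r,X_{r'}}-C_{X_r,X_{r'}}|$. Each entry of $\hat{\mathbf c}(t)-\mathbf c(t)$ is bounded by $L\sup|\hat C_{X_r,Y}-C_{X_r,Y}|$. Neither bound depends on $t$. Lemmas 1 and 2 and $\rho_r/n\to0$ give
$$\sup_{t\in I}\big\{\|\hat{\mathbf A}(t)-\mathbf C(t)\|+\|\hat{\mathbf c}(t)-\mathbf c(t)\|\big\}\to0\quad\text{in probability}.\tag{8}$$

By (3) and (A2), $\mathbf C$ is continuous. Its smallest eigenvalue therefore has a positive minimum $\lambda$ on the compact set $I_0$. By (8), with probability tending to one, $\hat{\mathbf A}(t)$ is invertible and $\|\hat{\mathbf A}(t)^{-1}\|\le2/\lambda$ for all $t\in I_0$. On this event, (2) yields
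$$\|\hat{\mathbf b}-\mathbf b\|=\big\|\hat{\mathbf A}^{-1}\{\hat{\mathbf c}-\mathbf c-(\hat{\mathbf A}-\mathbf C)\mathbf b\}\big\|\le\frac2\lambda\big\{\|\hat{\mathbf c}-\mathbf c\|+\|\hat{\mathbf A}-\mathbf C\|\,\|\mathbf b\|\big\}$$
throughout $I_0$. Since $\mathbf b$ and the basis functions are bounded, the theorem follows from (8). ∎

## 5 Identifiability

The nonsingularity condition is not printed in Theorem 1 of Liu et al. (2019), but their passage from consistent covariances to consistent coefficients relies on it. It holds, for example, when the covariance operator of $(X_1,X_2)$ on $L^2[0,1]\times L^2[0,1]$ is injective. Indeed, for $a\ne0$, the variable $a^T\tilde{\mathbf X}(t)$ is the inner product of $(X_1,X_2)$ with a nonzero element of that space.

Null directions of a covariance are a well-known obstacle in functional regression; for historical models, see Kneip et al. (2026). The following two examples show that here the condition can be neither dropped nor relaxed to hold at all but one point.

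**Example 1 (no estimator is consistent).** Take $X_2(s)=\zeta\cos(2\pi s)$ with $\zeta\sim N(0,1)$, and a B-spline basis with $K_2\ge3$, as in the simulations of Liu et al. (2019). The span of the $B_{2k}$ contains a function $f\ne0$ that is orthogonal on $\Delta_2$ to both $\cos(2\pi s)$ and $\sin(2\pi s)$. Then $\int_{\Delta_2}f(s)X_2(t-s)\,ds=0$ for every $t$. So $\beta_2(s,t)$ and $\beta_2(s,t)+f(s)$ produce identical curves and identical data, and no estimator is consistent for both.

Conditions on each predictor separately do not remove the problem. If $X_1=X_2$, with equal lags and bases, then $(\beta_1+f,\beta_2-f)$ gives the same data as $(\beta_1,\beta_2)$ for every $f$ in the span of the basis.

**Example 2 (one singular point).** Let $\Delta_1=\Delta_2=[1/4,1/2]$ and $J=I=[1/2,1]$. Take $K_1=K_2=1$, $B_{11}=B_{21}=1$, $\beta_0=0$ and $\beta_1=\beta_2=1$. Let $X_1(s)=\xi\phi(s)$ and $X_2(s)=\zeta$, where
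$$\phi(s)=e^{-1/(s-1/4)}\ \text{ for }s>1/4,\qquad \phi(s)=0\ \text{ otherwise}.$$
Let $\xi$, $\zeta$ and all errors be independent standard normal variables. Then $\mathbf C(t)$ is singular only at $t=1/2$, so (2) and continuity determine the coefficients.

Take $m=n$ and bandwidths that are negative powers of $n$ satisfying (A3) and (A4). Let $h^*$ be the largest bandwidth. The estimate $\hat{\mathbf b}(1/2)$ uses $W_{1ij}$ only for $j/m\le1/4+h^*$. Given the curves and the sparse data, these observations form a normal vector with identity covariance and a mean $\mu$ satisfying
$$E\|\mu\|^2\le n^2e^{-2/h^*}\to0.$$
The total variation distance from this normal law to the centred one is at most $\|\mu\|$. Replacing these observations by pure noise therefore changes the law of $\hat{\mathbf b}(1/2)$ by $o(1)$ in total variation.

After the replacement, reversing all their signs preserves the joint law of the inputs and reverses the sign of $\hat b_{11}(1/2)$. Consequently
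$$\limsup_{n\to\infty}P\{\hat b_{11}(1/2)>0\}\le1/2.$$
Since $b_{11}(1/2)=1$, the estimator $\hat\beta_1$ is not uniformly consistent on $\Delta_1\times I$.

## References

Beran, J. and Liu, H. (2014). On estimation of mean and covariance functions in repeated time series with long-memory errors. *Lithuanian Mathematical Journal*, 54(1), 8–34.

Hall, P., Müller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. *The Annals of Statistics*, 34(3), 1493–1517.

Härdle, W., Janssen, P. and Serfling, R. (1988). Strong uniform consistency rates for estimators of conditional functionals. *The Annals of Statistics*, 16(4), 1428–1449.

Kim, K., Şentürk, D. and Li, R. (2011). Recent history functional linear models for sparse longitudinal data. *Journal of Statistical Planning and Inference*, 141(4), 1554–1566.

Kneip, A., Liebl, D. and Otto, S. (2026). Combining concurrent and historical functional linear regression. arXiv:2608.19874.

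Li, Y. and Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *The Annals of Statistics*, 38(6), 3321–3351.

Liu, H., Aivaliotis, G. and Houwing-Duistermaat, J. (2019). On estimation of the effect lag of predictors and prediction in functional linear model. arXiv:1907.09808.

Liu, H., Aivaliotis, G., Kumar, V. and Houwing-Duistermaat, J. (2023). On estimation of the effect lag of predictors and prediction in a functional linear model. *Statistics in Biosciences*, published online.

Malfait, N. and Ramsay, J. O. (2003). The historical functional linear model. *Canadian Journal of Statistics*, 31(2), 115–128.

Ramsay, J. O. and Dalzell, C. J. (1991). Some tools for functional data analysis. *Journal of the Royal Statistical Society, Series B*, 53(3), 539–572.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

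Yao, F., Müller, H.-G. and Wang, J.-L. (2005a). Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association*, 100(470), 577–590.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005b). Functional linear regression analysis for longitudinal data. *The Annals of Statistics*, 33(6), 2873–2903.
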